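# Polyhedral discrepancies and the size of linear programs for optimal scenario redistribution

Claude

*Autonomous unpublished manuscript*

*Mathematics Subject Classification.* 90C15, 90C05, 52B55.

*Key words and phrases.* Stochastic programming, mixed-integer, scenario reduction, discrepancy, extended formulation, treewidth.

**Abstract.** Scenario reduction for mixed-integer two-stage stochastic programs requires probabilities for $n$ retained scenarios in $\mathbb R^s$ that minimize a discrepancy over polyhedra with $k$ prescribed facet directions. The linear program of Henrion, Küchler and Römisch for this problem has up to order $n^{2k}$ inequalities. We construct an exact linear program of size $(kn)^{O(\sqrt k)}$ for $s=3$, and of size polynomial in $k$ and $n$ for $s=2$, independently of the number of deleted scenarios. For suitable recourse matrices, every linear program representing the discrepancy as a function of the new probabilities needs, in the worst case, an exponent of order $\sqrt k$ if $s=3$ and of order $k$ if $s\ge4$. These results follow from upper and lower bounds in terms of the treewidth of facet graphs.

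## 1 Introduction

In a mixed-integer two-stage stochastic program with random right-hand side, a decision $x$ is taken before a random vector $\xi\in\mathbb R^s$ is observed, and it is corrected afterwards at minimal cost. The model is

$$\min\Big\{\langle c,x\rangle+\int\Phi(\xi-Tx)\,\mathbb P(d\xi):x\in X\Big\},$$

where $\Phi(t)$ is the minimum of a linear function over the nonnegative solutions of $Wy_1+\bar Wy_2=t$ with $y_2$ integral. Each atom of $\mathbb P$ contributes its own integer variables. One therefore tries to replace a measure with $N$ atoms by a measure on $n$ of them.

Scenario reduction is often based on transportation distances, see [7] and, for recent work on mixed-integer models, [20]. Since $\Phi$ may be discontinuous, the stability results of [18] suggest a *polyhedral discrepancy* instead. It compares the probabilities of polyhedra whose facets have one of $k$ directions, namely those of the facets of the cone $\operatorname{pos}W$ and of the unit cube.

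Henrion, Küchler and Römisch [12], extending [13], showed how to find the best probabilities on a given support for this distance. Their main result [12, Proposition 3.2 and Corollary 3.3, with Proposition 3.4] derives a linear program from an enumeration of *supporting polyhedra*. This program can have order $n^{2k}$ inequalities, and their experiments show a steep growth of the running time in $k$. Merely evaluating the discrepancy is a maximum-weight box problem in $\mathbb R^k$, which can be solved in time $O(N^k)$ [3]. Here, too, the exponent is linear in $k$.

In this paper we determine the best possible order of the exponent. It is bounded for $s=2$, and for the worst recourse matrices it has order $\sqrt k$ if $s=3$ and order $k$ if $s\ge4$. For $s=3$ we determine it up to an absolute constant factor for each individual recourse matrix. The lower bounds are unconditional and concern linear programs which, like that of [12], represent the discrepancy for all choices of the probabilities. Our constants are not optimized. For $s=3$ the exponent is at most $\min\{2k,32\sqrt k\}$, so the gain is asymptotic, and we claim no speed-up for small $k$.

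Related effects of the dimension are known in computational geometry. A convex set of maximum weight can be found in cubic time in the plane [4]. In dimensions three and four this problem is hard, by reductions using planar graphs and cyclic polytopes [1]. Enumerating separators of an unknown optimal solution is an idea we take from work on covering and packing [15, 16]. In particular, covering by $k$ orthants exhibits the same three orders of the exponent [5]. Those covering algorithms do not directly apply here, since our weights have both signs and every scenario must be counted exactly once. We achieve this by attaching to each group of facets a region which has a short description and contains all points cut off by that group. The passage from a recursion to a linear program is classical [14].

Section 2 states the problem and the results. In Section 3 we decompose the relevant polyhedra, and in Section 4 we derive the new linear program. Section 5 contains the lower bound and Section 6 the extremal recourse matrices. The Appendix gives a conditional lower bound for arbitrary algorithms.

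## 2 Scenario reduction

Let $s\ge2$ and $\mathbb P=\sum_{i=1}^Np_i\delta_{\xi^i}$, with distinct $\xi^i\in\mathbb R^s$ and $p_i>0$. We retain $\xi^1,\dots,\xi^n$ and give them probabilities $q$ in the standard simplex $\Delta_n$. We put $q_i=0$ for $i>n$, and write $[N]=\{1,\dots,N\}$ and $w(K)=\sum_{i\in K}w_i$.

Let $M$ be a $(k\times s)$-matrix of rank $s$ with pairwise linearly independent rows $m^1,\dots,m^k$. Denote the vectors $\pm m^j$ by $d^1,\dots,d^{2k}$. The class $\mathcal B$ consists of the sets

$$\{x\in\mathbb R^s:\langle d^j,x\rangle\le a_j,\ j=1,\dots,2k\},\qquad a_j\in\mathbb R\cup\{+\infty\}.\tag{1}$$

The case treated in [12] is $M=M(W)$, which has one row for each facet direction of $\operatorname{pos}W$ or of the unit cube.

The *critical index sets* $I(B)=\{i:\xi^i\in B\}$, $B\in\mathcal B$, form a family $\mathcal I$ that contains $[N]$ and is closed under intersection. We use the notation $I(\cdot)$ for arbitrary subsets of $\mathbb R^s$ as well. The *optimal redistribution problem* is

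$$\min\{\alpha(q):q\in\Delta_n\},\qquad \alpha(q):=\max_{K\in\mathcal I}|p(K)-q(K)|.\tag{2}$$

**Definition 2.1.** A *linear description* of (2) is a system of linear equations and inequalities in variables $(q,t,y)$ whose solution set projects onto

$$\mathcal E=\{(q,t):q\in\Delta_n,\ \alpha(q)\le t\}.$$

Its *size* is the number of inequalities. Let $L_M(n)$ be the least number such that every instance with at most $n$ retained scenarios, and any $N$, has a description of at most this size. The *optimal exponent* is

$$e(M)=\limsup_{n\to\infty}\frac{\log L_M(n)}{\log n}.$$

Minimizing $t$ over a linear description solves (2). The program of [12] is a linear description with two inequalities for each set $K\cap[n]$, $K\in\mathcal I$. It gives $e(M)\le2k$.

Recall that a *tree decomposition* of a graph assigns sets of vertices, called bags, to the nodes of a tree. Each edge must lie in a bag, and the bags containing a given vertex must form a nonempty subtree. The treewidth $\operatorname{tw}$ is the least possible maximum bag size, minus one. It does not increase when passing to a minor, and it is at least the minimum degree.

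**Definition 2.2.** The *facet graph* $G(B)$ of a simple $s$-dimensional polytope $B$ has the facets as vertices, two being adjacent if they intersect. The *width* of $M$ is

$$\omega(M)=1+\max\{\operatorname{tw}G(B):B\in\mathcal B\text{ is a simple $s$-dimensional polytope}\}.$$

The facets at a vertex form a clique, so $\omega(M)\ge s$.

**Theorem 2.3.** *Let $\omega=\omega(M)$ and*

$$\lambda=\begin{cases}\min\{2k,\ 7\omega-12\}&\text{if }s=3,\\ \min\{2k,\ \omega+2\binom{\omega}{s-1}\}&\text{otherwise.}\end{cases}$$

*(i) Every instance of (2) has a linear description with at most $C(kn)^\lambda$ inequalities and variables. Given $\lambda$, it can be constructed in $CN(kn)^{O(\lambda)}$ arithmetic operations. Here $C$ depends only on $s$ and $\lambda$, and $C=2^{O(\lambda)}$ if $s\le3$. The same holds with any larger integer in place of $\lambda$.*

*(ii) There is $c=c(M)>0$ such that $L_M(n)\ge c\,n^{\omega/2}(\log n)^{-\omega}$ for all large $n$.*

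*In particular, $\omega/2\le e(M)\le\lambda$.*

**Corollary 2.4.** *There is an absolute constant $C$ with the following properties.*

*(a) If $s=2$, then $L_M(n)\le C(kn)^9$.*

*(b) If $s=3$, then every $M$ satisfies*

$$L_M(n)\le(Ckn)^{32\sqrt k}\qquad\text{and}\qquad\tfrac12\,\omega(M)\le e(M)\le7\,\omega(M).$$

*For rational data, (2) is solvable in time $(kn)^{O(\sqrt k)}$ times a polynomial in the input length. For each $k\ge12$ there is an integer matrix $W$ such that $M(W)$ has $k$ rows and $e(M(W))\ge\frac12\sqrt{k-4}$.*

*(c) If $k\ge s\ge4$, there is an integer matrix $W$ such that $M(W)$ has $k$ rows and*

$$e(M(W))\ge\tfrac12\max\{k-s,\,2s-1\}\ge(2k-1)/6.$$

## 3 Decomposing the polyhedra

We first replace the supporting polyhedra of [12] by polytopes in general position. No such assumption is made on the scenarios.

Fix $\rho>\max_{i,j}|\langle d^j,\xi^i\rangle|$. For $\varepsilon\in(0,1)$, let $\mathcal H$ consist of the halfspaces $\{\langle d^j,x\rangle\le a\}$, $j=1,\dots,2k$, with

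$$a=\langle d^j,\xi^i\rangle\pm\varepsilon^j\quad(i\le n)\qquad\text{or}\qquad a=\rho+\varepsilon^j.$$

Thus $|\mathcal H|+1\le7kn$. Select $s$ independent rows of $M$. Let $E$ be the parallelepiped defined by $\langle d^j,x\rangle\le2\rho+\varepsilon^j$ for the $2s$ corresponding indices $j$. It contains all scenarios. For $S\subseteq\mathcal H$ put

$$B_S=E\cap\bigcap_{h\in S}h\in\mathcal B .$$

We choose $\varepsilon$ such that:

- **(G1)** $\varepsilon$ is smaller than every nonzero number $|\langle d^j,\xi^i-\xi^l\rangle|$ with $i\le n$, $l\le N$.
- **(G2)** If distinct halfspaces, taken from $\mathcal H$ or from those defining $E$, have a common boundary point, then their normals are linearly independent.

Condition (G2) excludes only finitely many $\varepsilon$. Indeed, such halfspaces have distinct indices $j$. A minimal dependence $\sum_j\mu_jd^j=0$ among their normals forces $\sum_j\mu_j(b_j\pm\varepsilon^j)=0$, with $b_j$ independent of $\varepsilon$. This is one of $(kn)^{O(s)}$ nontrivial polynomial equations of degree at most $2k$. Hence a suitable $\varepsilon$ is found by testing $(kn)^{O(s)}$ terms of a sequence $\varepsilon_0,\varepsilon_0/2,\varepsilon_0/3,\dots$, where $\varepsilon_0$ satisfies (G1).

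By (G2), each nonempty $B_S$ is a simple $s$-dimensional polytope, and every constraint active somewhere on it defines a facet. Let $\operatorname{skel}B_S$ be the union of its edges. A point of $B_S$ lies in $\operatorname{skel}B_S$ exactly if at least $s-1$ constraints are active there.

The next statement adapts the enlarging and shrinking arguments of [12].

**Proposition 3.1.** *Let $q\in\Delta_n$ and $w\in\{p-q,\,q-p\}$. If $\max_{K\in\mathcal I}w(K)$ is positive, it is attained at $I(B_F)$ for some $F\subseteq\mathcal H$ such that $\emptyset\ne B_F\subset\operatorname{int}E$ and the members of $F$ correspond bijectively to the facets of $B_F$.*

*Proof.* Let a maximizer $K$ be given by (1).

If $w=p-q$, replace each $a_j$ by

$$\min\{\langle d^j,\xi^i\rangle:i\le n,\ \langle d^j,\xi^i\rangle>a_j\}-\varepsilon^j,$$

or by $\rho+\varepsilon^j$ if there is no such $i$. By (G1), the new index set contains $K$ and has the same intersection with $[n]$.

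If $w=q-p$, then $K\cap[n]\ne\emptyset$. Replace $a_j$ by $\max_{i\in K\cap[n]}\langle d^j,\xi^i\rangle+\varepsilon^j$. The new index set is contained in $K$ and has the same intersection with $[n]$.

In neither case does the value of $w$ decrease. The new polyhedron is therefore nonempty. It lies in $\operatorname{int}E$, since all right-hand sides are at most $\rho+\varepsilon^j$. Deleting the constraints that are nowhere active on it leaves it unchanged and yields $F$. □

For the rest of this section we fix such an $F$. We put $B=B_F$ and identify $F$ with the vertex set of $G(B)$. For $h\in\mathcal H$ let $h^-=\mathbb R^s\setminus\operatorname{int}h$.

**Definition 3.2.** A *piece* is a pair $(S,A)$ of disjoint subsets of $F$ such that all neighbours of members of $A$ lie in $S\cup A$. Its *core* and its *territory* are

$$D(S,A)=\operatorname{conv}(B_A\cap\operatorname{skel}B_S),\qquad U(S,A)=B_S\setminus D(S,A).$$

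**Lemma 3.3.** *If $(S,A)$ is a piece, $a\in A$ and $c\in F\setminus(S\cup A)$, then $B_S\cap a^-\cap c^-=\emptyset$.*

*Proof.* Let $\Phi_1$ and $\Phi_2$ be the unions of the facets of $B$ belonging to $A$ and to $F\setminus(S\cup A)$, respectively. These compact sets are disjoint. Let $\pi:\mathbb R^s\setminus\operatorname{int}B\to\partial B$ be the radial projection from an interior point $o$ of $B$.

Consider $x\in B_S\cap a^-$. If $x\in B$, then $\pi(x)=x$ lies on the facet of $a$. Otherwise $\pi(x)$ lies strictly between $o$ and $x$. It is then in $\operatorname{int}B_S$, and so on no facet belonging to $S$.

Thus $\pi(B_S\cap a^-)\subseteq\Phi_1\cup\Phi_2$. This image is connected and contains the facet of $a$, so it lies in $\Phi_1$. In the same way $\pi(B_S\cap c^-)\subseteq\Phi_2$. □

**Lemma 3.4.** *If two halfspaces, open or closed, have a common point in $B_S$, they have one in $\operatorname{skel}B_S$.*

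*Proof.* Let $x$ be a common point. The halfspaces contain sets $\{f_i\ge f_i(x)\}$, $i=1,2$, with $f_i$ linear. Take a vertex of $B_S\cap\{f_1\ge f_1(x)\}$ that maximizes $f_2$. It lies in both halfspaces, and at least $s-1$ constraints of $B_S$ are active at it. □

Territories are nested and disjoint in the same way as the underlying sets of facets.

**Proposition 3.5.** *Let $(S,A)$ and $(S',A')$ be pieces.*

*(i) $B_S\setminus B_A\subseteq U(S,A)$.*

*(ii) $U(S,A)\subseteq\operatorname{int}c$ for every $c\in F\setminus(S\cup A)$.*

*(iii) If $A'\subseteq A$ and $S'\subseteq S\cup A$, then $U(S',A')\subseteq U(S,A)$.*

*(iv) If $A$, $A'$ and $S\cup S'$ are pairwise disjoint, then $U(S,A)\cap U(S',A')=\emptyset$.*

*Proof.* A core is compact and convex, possibly empty. Hence every point of a territory lies in an open halfspace missing the corresponding core.

(i) This follows from $D(S,A)\subseteq B_A$.

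(ii) Suppose $x\in U(S,A)\cap c^-$, and let $H\ni x$ be an open halfspace missing $D(S,A)$. Lemma 3.4 gives $v\in H\cap c^-\cap\operatorname{skel}B_S$. By Lemma 3.3, $v\in B_A$. Hence $v\in D(S,A)$, a contradiction.

(iii) Since $S\cap A'=\emptyset$, part (ii) shows that

$$U(S',A')\subseteq\operatorname{int}h\qquad\text{for all }h\in S\setminus S'.\tag{3}$$

In particular $U(S',A')\subseteq B_S$. Suppose that $x\in U(S',A')\cap D(S,A)$, and let $H\ni x$ be an open halfspace missing $D(S',A')$. As $H$ meets $D(S,A)$, it contains a point $v\in B_A\cap\operatorname{skel}B_S$.

We have $v\in B_{S\cup A}\subseteq B_{S'}\cap B_{A'}$. Since $v\in H$, it follows that $v\in U(S',A')$. By (3), every constraint of $B_S$ active at $v$ is also a constraint of $B_{S'}$. There are at least $s-1$ of them, so $v\in\operatorname{skel}B_{S'}$. Thus $v\in D(S',A')$, a contradiction.

(iv) Put $X=S\cup S'$. Both $(X,A)$ and $(X,A')$ are pieces, and by (iii) it suffices to show that their territories are disjoint. Given a common point, choose open halfspaces containing it and missing the respective cores. By Lemma 3.4, some $v\in\operatorname{skel}B_X$ lies in neither core. Then $v$ violates a member of $A$ and a member of $A'\subseteq F\setminus(X\cup A)$. This contradicts Lemma 3.3. □

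Although $A$ may be large, a territory is determined by few halfspaces when $S$ is small. For $X\subseteq F$, consider the vertices of $B$ that lie on at least $s-1$ facets from $X$. Let $X^+$ consist of $X$ and all facets through these vertices.

**Proposition 3.6.** *Let $X\subseteq F$ with $|X|\le\omega$. Then $|X^+|\le\lambda$. For every piece $(S,A)$ with $S\subseteq X$, the core $D(S,A)$ is the convex hull of a subset of $\operatorname{vert}B_S\cup\operatorname{vert}B_{X^+}$.*

*Proof.* Each member of $X^+\setminus X$ is the remaining facet at an endpoint of an edge of $B$ lying on $s-1$ facets from $X$. There are at most $\binom\omega{s-1}$ such edges. For $s=3$ they correspond to the edges of the planar graph induced by $X$ in $G(B)$, so there are at most $3\omega-6$. Together with $|F|\le2k$, this gives $|X^+|\le\lambda$.

The core is the convex hull of the endpoints of the nonempty segments $e\cap B_A$, where $e$ runs over the edges of $B_S$. Let $v$ be such an endpoint that is not a vertex of $B_S$. Then some $a\in A$ is active at $v$. By Lemma 3.3, $v$ satisfies all constraints in $F\setminus(S\cup A)$, so $v\in B\subset\operatorname{int}E$.

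The $s-1$ constraints active along $e$ therefore belong to $S\subseteq X$. Together with $a$ they define a vertex of $B$. Hence $a\in X^+$ and $v\in\operatorname{vert}B_{X^+}$. □

## 4 Optimal redistribution algorithm

The linear program is built from sets of at most $\lambda$ halfspaces, without reference to any particular $F$.

**Definition 4.1.** Let $Y\subseteq\mathcal H$ with $|Y|\le\lambda$. A *$Y$-state* is a pair of index sets

$$\sigma=(I,T)=\big(I(B_S),\,I(B_S\setminus\operatorname{conv}V)\big),\qquad S\subseteq Y,\quad V\subseteq\operatorname{vert}B_S\cup\operatorname{vert}B_Y .$$

A *$Y$-rule* consists of $Y$-states $\sigma=(I,T)$, $\sigma_1=(I_1,T_1)$, $\sigma_2=(I_2,T_2)$ and a set $I'=I(B_X)$, $X\subseteq Y$, such that

$$I'\subseteq I\cap I_1\cap I_2,\qquad I\setminus I'\subseteq T,\qquad T_1\cup T_2\subseteq T\cap I',\qquad T_1\cap T_2=\emptyset.\tag{4}$$

*States* and *rules* are $Y$-states and $Y$-rules for some $Y$. Equal pairs of index sets are the same state.

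For each state we introduce two variables $y^+_\sigma$ and $y^-_\sigma$. With $w^\pm=\pm(p-q)$, we consider the program

$$\begin{aligned}&\text{minimize }t\text{ subject to }q\in\Delta_n\text{ and, for both signs,}\\
&\qquad y^\pm_\sigma\ge0&&\text{for all states},\\
&\qquad y^\pm_\sigma\le t&&\text{for all states with }I=[N],\\
&\qquad y^\pm_\sigma\ge y^\pm_{\sigma_1}+y^\pm_{\sigma_2}-w^\pm(I\setminus I')&&\text{for all rules}.\end{aligned}\tag{5}$$

**Proposition 4.2.** *The constraints of (5) form a linear description of (2).*

*Proof.* Consider a rule and index sets $K_1,K_2$ with $I_i\setminus K_i\subseteq T_i$. From $T_i\subseteq I'\subseteq I_i$ we get $I'\setminus K_i=I_i\setminus K_i$. Hence (4) yields the disjoint union

$$I\setminus(I'\cap K_1\cap K_2)=(I\setminus I')\sqcup(I_1\setminus K_1)\sqcup(I_2\setminus K_2)\subseteq T.\tag{6}$$

We fix a sign and omit it. Note that $w([N])=0$.

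Let $(q,t)\in\mathcal E$. For $\sigma=(I,T)$ put

$$y_\sigma=\max\{-w(I\setminus K):K\in\mathcal I,\ I\setminus K\subseteq T\}.$$

The choice $K=[N]$ gives $y_\sigma\ge0$. If $I=[N]$, then $y_\sigma\le\max_{K\in\mathcal I}w(K)\le t$. For a rule, take maximizers $K_1,K_2$ for $\sigma_1,\sigma_2$. Then $I'\cap K_1\cap K_2\in\mathcal I$, and (6) gives the last inequality in (5).

Conversely, let $(q,t,y)$ be feasible. We must show that $\max_{K\in\mathcal I}w(K)\le t$. The states with $S=\emptyset$ give $t\ge0$, so we may assume that the maximum is positive. Choose $F$ by Proposition 3.1.

Take a rooted tree decomposition $(X_u)$ of $G(B_F)$ with bags of size at most $\omega$. By duplicating bags and adding empty ones, we arrange that inner nodes have two children and leaves have empty bags. Let $S_u$ be the intersection of $X_u$ with the parent bag, with $S_u=\emptyset$ at the root. Let $A_u$ be the union of the bags in the subtree at $u$, with $S_u$ removed.

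Members of $A_u$ occur only in bags of this subtree, so $(S_u,A_u)$ is a piece. If $u$ has children $u_1,u_2$, then $X_u,A_{u_1},A_{u_2}$ are pairwise disjoint, and

$$A_u=(X_u\setminus S_u)\cup A_{u_1}\cup A_{u_2},\qquad S_u\cup S_{u_1}\cup S_{u_2}\subseteq X_u.\tag{7}$$

Put

$$I_u=I(B_{S_u}),\qquad T_u=I(U(S_u,A_u)),\qquad \sigma_u=(I_u,T_u),\qquad K_u=I(B_{A_u}).$$

By Proposition 3.6, $\sigma_u$ is an $X_u^+$-state, and for an inner node so are $\sigma_{u_1}$ and $\sigma_{u_2}$. With $I'=I(B_{X_u})$ they form a rule. Indeed, the first condition in (4) follows from (7). The second follows from Proposition 3.5(i), the third from parts (iii) and (ii), and the fourth from part (iv).

We claim that $y_{\sigma_u}\ge-w(I_u\setminus K_u)$ for every node $u$. At a leaf the right-hand side is zero. At an inner node, Proposition 3.5(i) gives $I_{u_i}\setminus K_{u_i}\subseteq T_{u_i}$, and (7) gives $I'\cap K_{u_1}\cap K_{u_2}=I_u\cap K_u$. Thus (5) and (6) carry the claim from the children to $u$.

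At the root, $I_u=[N]$ and $K_u=I(B_F)$. Therefore $t\ge y_{\sigma_u}\ge w(I(B_F))$. □

**Algorithm 4.3.** *Optimal redistribution.*

- Step [1]: Choose $\varepsilon$ satisfying (G1) and (G2), and form $\mathcal H$ and $E$.
- Step [2]: For every $Y\subseteq\mathcal H$ with $|Y|\le\lambda$, list the $Y$-states and $Y$-rules.
- Step [3]: Identify equal states and solve (5).

*Proof of Theorem 2.3(i).* There are at most $(7kn)^\lambda$ sets $Y$. Each $B_S$ with $|S|\le\lambda$ has at most $\lambda+2s$ facets. Hence it has at most $\beta$ vertices, where $\beta=\binom{\lambda+2s}{s}$ in general and $\beta=2\lambda+8$ for $s\le3$. Each $Y$ thus contributes at most $2^{\lambda+2\beta}$ states and $2^{4\lambda+6\beta}$ rules. With Proposition 4.2, this proves the size bound.

A state is computed by testing each scenario against the constraints of $B_S$ and against the simplices spanned by at most $s+1$ points of $V$. Checking (4), or comparing two states, takes $O(N)$ operations. Since $s\le\lambda$, the stated operation count also covers Step [1]. Finally, all arguments remain valid if $\lambda$ is increased. □

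**Remark 4.4.** The support can be optimized as well. Form (5) with all $N$ scenarios retained, and add binary variables $z_i$ with $q_i\le z_i$ and $\sum_iz_i\le n$. This formulates the entire scenario reduction problem with $N$ binary variables and $O(C(kN)^\lambda)$ constraints.

## 5 Bounding the size from below

We place scenarios near the ridges, i.e., the $(s-2)$-dimensional faces, of a polytope whose facet graph has large treewidth. In a simple polytope, adjacent facets intersect in a ridge. We label facets by the indices of their outer normals.

**Lemma 5.1.** *For every simple $s$-dimensional polytope $B\in\mathcal B$ there is a simple polytope $B'\in\mathcal B$ with $2k$ facets such that $G(B)$ is a minor of $G(B')$. If any three rows of $M$ are linearly independent, $G(B)$ is a subgraph of $G(B')$.*

*Proof.* Suppose $d^i$ is not an outer facet normal of $B$. The face $\Phi$ on which $\langle d^i,\cdot\rangle$ is maximal has dimension at most $s-2$. Cut it off by a hyperplane normal to $d^i$ that strictly separates its vertices from all other vertices. The result is simple.

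Every facet or ridge other than $\Phi$ has a vertex outside $\Phi$ and therefore survives. If $\Phi$ is a ridge, both of its facets meet the new facet, so the lost edge of $G(B)$ is replaced by a path. In this case $d^i$ is a positive combination of their two normals, so three rows of $M$ are dependent. Now repeat the construction. □

Let $B=\{x:\langle d^j,x\rangle\le c_j,\ j\in[2k]\}$ be a simple polytope with $2k$ facets, and put $G=G(B)$. Let $\nu\ge2$ and $\Omega=\{0,\dots,\nu-1\}$. We use three kinds of points.

For each edge $e=\{j,l\}$ of $G$, $j<l$, and all $a,b\in\Omega$, choose a *grid point* $\xi(e,a,b)$ satisfying

$$\langle d^j,\xi\rangle=c_j+\delta a,\qquad\langle d^l,\xi\rangle=c_l+\delta b,\qquad\langle d^i,\xi\rangle<c_i\quad(i\ne j,l).$$

Such points exist near a relative interior point of the ridge if $\delta\nu>0$ is small enough. For $u\in\Omega^{2k}$ put

$$B(u)=\{x:\langle d^j,x\rangle\le c_j+\delta u_j,\ j\in[2k]\}.$$

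Next choose an *anchor* in the relative interior of each facet of $B$. Finally choose two *sinks* outside all $B(u)$, such that the segment between them contains an anchor. All these points are distinct, and they have the following properties.

- **(P1)** $B(u)$ contains all anchors and no sink. It contains $\xi(e,a,b)$ exactly if $a\le u_j$ and $b\le u_l$.
- **(P2)** A member of $\mathcal B$ containing all anchors contains the same grid points as some $B(u)$, since its right-hand sides are at least $c_j$.
- **(P3)** A member of $\mathcal B$ containing both sinks contains an anchor.

Any function $\psi_e$ on $\Omega^2$ can be written as

$$\psi_e(u_j,u_l)=\sum_{a\le u_j,\ b\le u_l}g(e,a,b),\tag{8}$$

by taking mixed differences. By (P1), every sum $\sum_e\psi_e(u_j,u_l)$ is therefore the total weight of the grid points in $B(u)$, for suitable signed weights.

**Remark 5.2.** Suppose instead that $\lfloor n/(2k)\rfloor$ retained scenarios are placed on a short outward segment at each anchor. The facets can be moved independently along these segments, so there are at least $\lfloor n/(2k)\rfloor^{2k}$ sets $K\cap[n]$. The worst-case exponent of the program in [12] is thus exactly $2k$ for every $M$.

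By Lemma 5.1 we may now assume that $\operatorname{tw}G=\omega-1$. The duality theorem of Seymour and Thomas [19] provides a *bramble of order $\omega$*. This is a family $\mathcal A$ of nonempty connected vertex sets, any two of which intersect or are joined by an edge, such that no set of fewer than $\omega$ vertices meets them all.

We use the labels $\Lambda=\mathcal A\cup\{0\}$. For $A\in\mathcal A$, let $\chi^A\in\Lambda^{2k}$ have the label $A$ at the vertices in $A$ and the label $0$ elsewhere.

**Lemma 5.3.** *There is a function $\varphi\ge0$ on $\Lambda^{2k}$ with $\varphi(0)=1$ and $\varphi(\chi^A)=0$ for all $A\in\mathcal A$, which is a sum of terms each depending only on the labels at the ends of one edge of $G$.*

*Proof.* Call an edge *faulty* for $\ell\in\Lambda^{2k}$ if its ends can be named $j,l$ so that $\ell_j=A\in\mathcal A$ and $\ell_l\ne\chi^A_l$. Fix a vertex $r_A$ in each $A$, and set

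$$\varphi(\ell)=1-\#\{A:\ell_{r_A}=A\}+|\mathcal A|\cdot\#\{\text{faulty edges}\}.$$

This has the required values, and it has the required form because $G$ has no isolated vertices. If some edge is faulty, then $\varphi\ge1$.

Otherwise, by connectedness, $\ell_{r_A}=A$ forces the label $A$ on all of $A$ and the label $0$ on its outside neighbours. Two members of $\mathcal A$ intersect or are joined by an edge, so this happens for at most one $A$. Hence $\varphi\ge0$. □

For a map $z:[2k]\times\Omega\to\Lambda$ and $u\in\Omega^{2k}$, write $z[u]=(z(j,u_j))_{j\in[2k]}$.

We shall use the rectangle covering bound of Yannakakis [21]. It underlies the lower bounds for correlation polytopes in [8], which are related to treewidth in [2]. Composing a function with small gadgets for this purpose is a known method, see [11]. The counting below is a sunflower argument in the style of [17].

**Lemma 5.4.** *Suppose that product sets $\mathcal U_r\times\mathcal Z_r$, $r=1,\dots,L$, cover all pairs $(u,z)$ with $z[u]=0$ and contain no pair with $z[u]=\chi^A$, $A\in\mathcal A$. Then $L\ge c(\nu/\log\nu)^\omega$ for large $\nu$, where $c>0$ does not depend on $\nu$.*

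*Proof.* We may assume $L\le\nu^\omega$. Put

$$\vartheta=|\Lambda|^{-2k},\qquad\mu=\big\lceil\vartheta^{-1}\log\big(4\nu^\omega(\nu+1)^{2k}\big)\big\rceil=O(\log\nu).$$

Consider a partial assignment $\pi\in\Omega^J$, where $J\subseteq[2k]$ and $|J|<\omega$. Call it *$r$-rich* if $\mathcal U_r$ contains $\mu$ extensions of $\pi$, any two of which differ in every coordinate outside $J$. Say that $z$ *vanishes on* $\pi$ if $z(j,\pi_j)=0$ for all $j\in J$.

Let $z$ be uniformly random and let $\pi$ be $r$-rich. Choose $A\in\mathcal A$ disjoint from $J$. For each of the $\mu$ extensions $u$, the event that $z[u]$ agrees with $\chi^A$ outside $J$ has probability at least $\vartheta$. These events are independent. If one of them occurs and $z$ vanishes on $\pi$, then $z[u]=\chi^A$, and so $z\notin\mathcal Z_r$. Consequently,

$$\Pr(z\in\mathcal Z_r\text{ and }z\text{ vanishes on }\pi)\le \exp(-\vartheta\mu).$$

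There are at most $\nu^\omega(\nu+1)^{2k}$ pairs $(r,\pi)$, so the union of these events has probability at most $1/4$. By the law of large numbers, for large $\nu$ we can fix $z$ outside this union such that each $z(j,\cdot)$ has at least $\nu/(2|\Lambda|)$ zeros.

Fix $r$ with $z\in\mathcal Z_r$, and let $\mathcal U=\{u\in\mathcal U_r:z[u]=0\}$. Let $n_i$ be the largest number of extensions in $\mathcal U$ of a partial assignment to $i$ coordinates. Clearly $n_\omega\le\nu^{2k-\omega}$.

Let $\pi\in\Omega^J$, $|J|=i<\omega$, have an extension in $\mathcal U$. Then $z$ vanishes on $\pi$, so $\pi$ is not $r$-rich. Take a maximal family of its extensions in $\mathcal U$ that pairwise differ everywhere outside $J$. This family has fewer than $\mu$ members, and every extension in $\mathcal U$ agrees with one of them in some coordinate outside $J$. Hence $n_i\le2k\mu\,n_{i+1}$.

It follows that $|\mathcal U|=n_0\le(2k\mu)^\omega\nu^{2k-\omega}$. Since all $u$ with $z[u]=0$ are covered,

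$$L\,(2k\mu)^\omega\nu^{2k-\omega}\ge\big(\nu/(2|\Lambda|)\big)^{2k}.\qquad\square$$

*Proof of Theorem 2.3(ii).* By (8) and Lemma 5.3, for each $z$ there are weights $g^z$ on the grid points whose sum over $B(u)$ is $-\varphi(z[u])$ for all $u$. Choose $\Gamma>0$ with $\sum|g^z|\le\Gamma/2$ for all $z$. Extend $g^z$ to a vector $w^z$ by giving each anchor the weight $\Gamma$ and each sink the negative weight $-k\Gamma-\frac12\sum g^z$. The total weight is zero.

We claim that every $B'\in\mathcal B$ has weight at most $2k\Gamma$ in absolute value.

- If $B'$ contains all anchors, its weight is at most $2k\Gamma$, by (P2) and $\varphi\ge0$. Otherwise it is at most $(2k-1)\Gamma+\Gamma/2$.
- If $B'$ contains at most one sink, its weight is at least $-k\Gamma-3\Gamma/4$. Otherwise (P3) shows that it is at least $-2k\Gamma-\Gamma/2-\Gamma/2+\Gamma$.

We define an instance of (2) in which the anchors are deleted and all other points are retained. Each anchor has probability $\theta\Gamma$, and the retained points share the remaining mass equally. If $\theta>0$ is small, then for every $z$ the vector $q^z=p-\theta w^z$ is a probability vector vanishing on the anchors. By the claim, $(q^z,t^*)\in\mathcal E$ for $t^*=2k\theta\Gamma$.

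The affine function $f_u(q,t)=t-(p-q)(I(B(u)))$ is nonnegative on $\mathcal E$, and (P1) gives

$$f_u(q^z,t^*)=\theta\,\varphi(z[u]).\tag{9}$$

Take a linear description with $L$ inequalities and solution set $\Pi$. For each $z$, fix a point of $\Pi$ above $(q^z,t^*)$. The equation $f_u=0$ defines a face $\Pi_u$ of $\Pi$, which is nonempty because some $z$ has $z[u]=\chi^A$.

Let $\mathcal U_r$ consist of those $u$ for which the $r$-th inequality is tight on all of $\Pi_u$. Let $\mathcal Z_r$ consist of those $z$ at whose chosen point it is strict. A point of $\Pi$ lies outside a nonempty face exactly if some inequality tight on that face is strict at the point. By (9),

$$\bigcup_{r=1}^L\mathcal U_r\times\mathcal Z_r=\{(u,z):\varphi(z[u])>0\}.$$

Lemma 5.4 therefore applies. If $G$ has $m$ edges, the instance retains $m\nu^2+2$ scenarios. Taking $\nu=\lfloor\sqrt{(n-2)/m}\rfloor$ completes the proof. □

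## 6 Estimating the width

The facet normals of a cone cannot be prescribed arbitrarily. We now show that large widths do occur for matrices of the form $M(W)$.

**Lemma 6.1.** *Let $G$ be a graph on $V\subseteq[2k]$, and consider constraints $\langle d^j,x\rangle\le c_j$, $j\in V$. Suppose that for each edge $\{j,l\}$ the vectors $d^j,d^l$ are independent and some feasible point has exactly the constraints $j,l$ active. This property persists under small changes of the $c_j$ and $d^j$. Moreover, the facet graph of some simple polytope in $\mathcal B$ contains all edges of $G$.*

*Proof.* After a small change, the two independent equations still have a nearby solution, at which the other inequalities remain strict. Add the constraints with $j\notin V$, using large right-hand sides. Since $M$ has rank $s$, this gives a polytope. A small generic change of the right-hand sides makes it simple. □

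**Example 6.2.** Every class $\mathcal B$ contains a parallelepiped, whose facet graph is regular of degree $2s-2$. Hence $\omega(M)\ge2s-1$. In particular, the optimal exponent of the rectangular discrepancy is at least $s-\frac12$.

**Example 6.3.** Let $s\ge4$, $\kappa=k-s\ge1$ and

$$m^j=(1,j,j^2,j^3,0,\dots,0),\qquad j=1,\dots,\kappa.$$

We read the first four coordinates of $x$ as the coefficients of a cubic polynomial in $\tau$. The cone $\{x:\langle m^j,x\rangle\ge0,\ j\le\kappa\}$ is full-dimensional, and the polynomials $(\tau-j)^2$ show that each constraint defines a facet. This cone equals $\operatorname{pos}W$ for an integer matrix $W$, and $M(W)$ has $k$ rows.

The cubic $\tau^4-(\tau-j)^2(\tau-l)^2$ satisfies the constraints $\langle m^i,x\rangle\le i^4$, with equality exactly for $i=j,l$. Lemma 6.1 thus applies to the complete graph on $\kappa$ vertices, and $\omega(M(W))\ge k-s$.

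**Example 6.4.** Let $s=3$ and $k\ge12$, and let $\kappa$ be the odd member of $\{k-4,k-3\}$. Indexing modulo $2\kappa$, put

$$\zeta^i=\big(\cos\tfrac{i\pi}\kappa,\ \sin\tfrac{i\pi}\kappa\big),\qquad d^i=(\zeta^i,(-1)^i).$$

Then $d^{i+\kappa}=-d^i$. Let $\mathcal C_0$ and $\mathcal C_1$ be families of chords between points $\zeta^i$ with even and with odd indices, respectively. Assume that no two chords of the same family cross. We show that the cycle $0,1,\dots,2\kappa-1$ together with these chords satisfies the hypothesis of Lemma 6.1.

For each chord $e$, choose a nonzero affine function $f_e$ on $\mathbb R^2$ vanishing on $e$. Put $h_b=\sum_{e\in\mathcal C_b}|f_e|$ for $b=0,1$. Set $c_i=1+\delta h_b(\zeta^i)$, where $b$ is the parity of $i$ and $\delta>0$ is small.

For the cycle edge $\{i,i+1\}$ and $\delta=0$, a suitable point is

$$\frac{(\cos\phi,\sin\phi,0)}{\cos(\pi/(2\kappa))},\qquad\phi=\big(i+\tfrac12\big)\frac\pi\kappa .$$

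By persistence, a suitable point also exists for small $\delta$.

For $e\in\mathcal C_0$, put $g=\sum_{e'\in\mathcal C_0\setminus\{e\}}\pm f_{e'}$, with signs making each term nonnegative on $e$. This is possible because the chords do not cross. Then $h_0-g\ge|f_e|$, and $h_0-g$ vanishes on $e$. Define $x\in\mathbb R^3$ by

$$\langle(\zeta,1),x\rangle=1+\delta g(\zeta)\qquad(\zeta\in\mathbb R^2).$$

It satisfies the even constraints, with equality exactly at the ends of $e$. The odd constraints are strict, since $x\to(0,0,1)$ as $\delta\to0$. Chords in $\mathcal C_1$ are treated symmetrically.

Now let $r=\lfloor\sqrt\kappa\rfloor$. Number the vertices of the $r\times r$ grid graph by $0,\dots,r^2-1$, along the path that traverses the rows in alternating directions. The remaining edges between rows $t$ and $t+1$ are nested in this order. For different $t$ of the same parity they occupy disjoint intervals.

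Represent such an edge $\{v,v'\}$ by the chord $\{2v,2v'\}$ if $t$ is even, and by $\{2v+1,2v'+1\}$ if $t$ is odd. Contracting the cycle edges $\{2v,2v+1\}$ exhibits the grid, which has treewidth $r$, as a minor.

Finally, take the vectors $d^i$ with $i$ even, adding one more vector $(\zeta,1)$ with $\|\zeta\|=1$ if $\kappa=k-4$. These $k-3$ vectors generate the extreme rays of a pointed cone. Perturb them slightly to rational vectors $m^j$, such that any three among them and the unit vectors are independent. Then $\{x:\langle m^j,x\rangle\ge0\text{ for all }j\}$ has $k-3$ facets and equals $\operatorname{pos}W$ for an integer matrix $W$. The matrix $M(W)$ has $k$ rows, and Lemma 6.1 gives

$$\omega(M(W))\ge r+1>\sqrt{k-4}.$$

*Proof of Corollary 2.4.* For $s=2$ the facet graphs are cycles, so $\omega=3$ and $\lambda\le9$.

For $s=3$ they are planar and have at most $2k$ vertices. A planar graph on $m$ vertices has treewidth at most $3.182\sqrt m$ [9]. Thus

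$$\lambda\le7\big(3.182\sqrt{2k}+1\big)-12<32\sqrt k .$$

Theorem 2.3 gives (a) and the bounds in (b) that hold for every $M$. For rational data, all numbers in Steps [1] and [2] of Algorithm 4.3 have polynomial length. The time bound follows because linear programs are solvable in polynomial time.

The remaining lower bounds follow from Theorem 2.3(ii) and Examples 6.2–6.4, with $W$ the identity matrix if $k=s$. □

## Appendix

Theorem 2.3(ii) concerns descriptions of the whole set $\mathcal E$. Under the Exponential Time Hypothesis (ETH), the same orders of the exponent are needed just to compute the optimal value. Staircases of forbidden points, as used below, also appear in [10] for boxes in unbounded dimension.

**Proposition A.1.** *Assume ETH. For no computable function $f$ can the optimal value of (2), with $M=M(W)$ and rational data of length $\ell$, be computed in time $f(k)\ell^{o(\sqrt k)}$ for $s=3$, or in time $f(k)\ell^{o(k)}$ for $s=4$.*

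*Proof.* Let $H$ be the $r\times r$ grid if $s=3$, and the complete graph $K_r$ if $s=4$. Consider variables $x_v\in\Omega=\{0,\dots,\nu-1\}$ on the vertices of $H$, with an arbitrary binary constraint on each edge. Under ETH, satisfiability cannot be decided in time $f(r)\nu^{o(r)}$. These are the lower bounds for Grid Tiling and Clique in [6, Chapter 14].

*The polytope.* We need a simple polytope with $2k$ facets whose facet graph contains disjoint trees $\mathcal T_v$, one for each vertex of $H$. Each tree must have at least one edge and be properly coloured by two signs. For each edge $\{v,v'\}$ of $H$ with $v<v'$, some positive facet of $\mathcal T_v$ must be adjacent to both a positive and a negative facet of $\mathcal T_{v'}$.

For $s=4$, use Example 6.3 with $\kappa=2r$ and split the clique into pairs. Any three rows of $M(W)$ are independent, since a Vandermonde matrix with distinct positive nodes has no vanishing minor.

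For $s=3$, use the construction and the numbering of Example 6.4 with $\kappa=2r^2+1$ and the following edges.

- The tree $\mathcal T_v$ has edges $\{4v,4v+1\}$, $\{4v,4v+2\}$ and $\{4v+2,4v+3\}$. Its positive facets are $4v$ and $4v+3$.
- For a path edge $\{v,v+1\}$, join $4v+3$ to $4v+4$ and $4v+5$.
- For another edge $\{v,v'\}$ between rows $t$ and $t+1$, join $4v$ to $4v'$ and $4v'+2$ if $t$ is even. Join $4v+3$ to $4v'+1$ and $4v'+3$ if $t$ is odd.

Chords $\{i,i+2\}$ cross no chord of their parity. The other chords of one parity do not cross either, since the underlying grid edges are noncrossing and have no common ends.

In both cases, Lemmas 6.1 and 5.1 provide the polytope, with $k=O(r)$ for $s=4$ and $k=O(r^2)$ for $s=3$. A rational one can be found by exhaustive search, in time depending only on $r$. We choose rational grid points, anchors and sinks as in Section 5.

*The weights.* Call $u\in\Omega^{2k}$ *consistent* if $u_j+u_l=\nu-1$ on all tree edges. The positive facets of $\mathcal T_v$ then carry a common value $x_v$, and the negative ones carry $\nu-1-x_v$. Every assignment $x$ arises in this way.

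We write $[\cdot]$ for indicators. By (8), the number of satisfied constraints is an integer combination of terms $[x_v\ge a][x_{v'}\ge b]$. Terms with a negative coefficient can be rewritten using

$$-[x_v\ge a][x_{v'}\ge b]=[x_v\ge a][x_{v'}<b]+[x_v<a]-1.$$

For consistent $u$, each indicator term here either vanishes identically or records whether one particular grid point lies in $B(u)$. For the products, that point belongs to an edge joining $\mathcal T_v$ and $\mathcal T_{v'}$. For $[x_v<a]$ with $a\ge1$, it belongs to an edge of $\mathcal T_v$ and has coordinate $0$ at the positive and $\nu-a$ at the negative facet.

We obtain nonnegative integer weights such that, for consistent $u$, the weight of $B(u)$ is a known constant plus the number of satisfied constraints. Let $R$ be an integer exceeding the sum of these weights. On each tree edge, add $R$ to the weight of the grid points with $a+b=\nu-1$. Call the grid points with $a+b=\nu$ on tree edges *obstacles*. They have received no weight.

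A set $B(u)$ avoids the obstacles exactly if $u_j+u_l\le\nu-1$ on all tree edges. It then collects $R$ once for each tree edge with equality. A heaviest such $B(u)$ is therefore consistent, and its weight decides satisfiability.

*The instance.* Retain the obstacles and the sinks, $n$ points in all, and give each the weight $1$. The deleted scenarios are the grid points weighted above, of total weight $g>0$, and the anchors, each of weight $ng$. All other grid points are omitted. The deleted weight is $D=2kng+g$, and dividing all weights by $D+n$ defines $p$.

Let $\gamma$ be the largest weight of a member of $\mathcal B$ containing no retained scenario. The set $B(0)$ shows that $\gamma\ge D-g$, so a maximizer contains all anchors. By (P1) and (P2), $\gamma$ decides satisfiability. Clearly $\alpha(q)\ge\gamma/(D+n)$ for every $q$.

Now let $q$ be uniform. The vector $(D+n)(p-q)$ has the value $-D/n\le-g$ at each retained scenario. We bound its sum over a member of $\mathcal B$.

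- If the set contains no retained scenario, the sum is at most $\gamma$. Otherwise it is at most $D-D/n\le\gamma$.
- If the set misses a retained scenario, the sum is at least $-D+D/n\ge-\gamma$. Otherwise it is at least $-D+ng\ge-\gamma$, by (P3).

Hence the optimal value of (2) is $\gamma/(D+n)$. The instance is constructed in time $f_1(r)\nu^{O(1)}$ for a computable $f_1$. Either of the stated running times would thus contradict ETH. □
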